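\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\LADE}{\mathrm{LADE}}
\newcommand{\LAIE}{\mathrm{LAIE}}
\newcommand{\AIEY}{\mathrm{AIEY}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{\bf Compounding Spillovers and the Limits of Causal Inference with Noncompliance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bernoulli encouragement experiments in which instruments spill over to other units' treatments, and treatments spill over to other units' outcomes. The two spillovers decay as powers $\alpha_D$ and $\alpha_Y$ of neighborhood volume, the first in probability and the second uniformly. For bounded outcomes, and under identifying conditions of \citet{HY}, we determine the minimax rates for their complier effects up to logarithmic factors. We treat connected networks of uniform polynomial growth, and networks of exponential growth with nearly minimal diameter, such as random regular graphs. Either spillover alone permits root-$n$ estimation when $\alpha_D>1$ and $\alpha_Y>1/2$. Under polynomial growth the two together still do. Under exponential growth they do if also $\alpha_D(2\alpha_Y-1)>1$, and no estimator is uniformly root-$n$ consistent if this inequality is reversed. Under polynomial growth we also find the best radius for estimating the indirect effect summed over all distances. That effect is uniformly consistently estimable if and only if $\min\{\alpha_Y,\alpha_D,\alpha_Y\alpha_D\}>1/2$.
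\end{abstract}

\noindent{\it Keywords:} approximate neighborhood interference, instrumental variables, local average treatment effect, minimax lower bound, spillover effects.

\section{Introduction}

In a network experiment with noncompliance, an invitation can reach a distant person in two steps. It changes the treatment choices of some intermediate units, and their treatments change that person's outcome. A researcher may know that each step weakens with distance. The precision of the experiment depends on what the two steps do in combination.

\citet{HY}, henceforth HY, allow for both steps. They identify a local average direct effect (LADE) and a local average indirect effect (LAIE), and prove asymptotic normality of Wald-type estimators when interference decays fast enough. Their work leaves two questions. The first is how much decay is needed, and what can be achieved with less. The second concerns the radius $K$ within which the LAIE counts spillovers. A small $K$ omits effects and a large $K$ adds noise, and HY (Section 3.3.1) leave this trade-off open.

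We address these questions by giving each step its own decay exponent, $\alpha_D$ for treatment choice and $\alpha_Y$ for outcomes. We assume i.i.d.\ instruments and bounded outcomes, and average effects over the whole population. The network either has uniform polynomial growth, or has exponential growth and nearly minimal diameter (Assumption \ref{as:net}). Write $\beta=\alpha_D/(1+\alpha_D)$.

Our first result is that the minimax error for the LADE, and for the LAIE with fixed $K$, is $n^{-\min\{1/2,\gamma\}}$ up to logarithmic factors, where
\begin{equation}\label{eq:gamma}
\gamma=\begin{cases}\min\{\beta,\ \alpha_Y,\ \alpha_Y\alpha_D\}&\text{under polynomial growth},\\ \min\{\beta,\ \alpha_Y\beta\}&\text{under exponential growth}.\end{cases}
\end{equation}
The estimators of HY attain this rate. The products in \eqref{eq:gamma} express a compounding of the two spillovers. For instance, take $\alpha_D=2$ and $\alpha_Y=2/3$ on a random regular graph. Either spillover alone allows the rate $n^{-1/2}$. With both present, the best rate is $n^{-4/9}$ up to logarithms. On a lattice the same pair of exponents allows $n^{-1/2}$.

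Our second result settles the choice of $K$ under polynomial growth. Let $\alpha=\min\{\alpha_Y,\alpha_D,\alpha_Y\alpha_D\}$. If $\alpha>1/2$, the minimax error for the untruncated LAIE is $n^{-(2\alpha-1)/(4\alpha+2)}$ up to logarithms. It is attained when a $K$-neighborhood holds about $n^{1/(2\alpha+1)}$ units. If $\alpha\le1/2$, no estimator is uniformly consistent.

\paragraph{Related literature}
The framework of HY combines the restricted interference condition of \citet{IJM}, the indirect effect of \citet{HLW}, and the approximate neighborhood interference (ANI) of \citet{La}. The limit theory in HY and \citet{La} rests on the covariance conditions of \citet{KMS} and provides sufficient conditions only. We instead expand each outcome in two radii, one for each step. Approximation by local functions is a standard device for near-epoch dependent fields \citep{JP}.

Optimal rates under decaying interference have been studied with perfect compliance. \citet{Lb} and \citet{FN} consider the global average treatment effect in Euclidean space, and we take our condition on outcomes from them. Remark 2 of \citet{FN} points out that decay in mean leaves rare assignments unrestricted, a feature that our first lower bound exploits. \citet{KHS} and \citet{KA} develop minimax theory for network experiments under neighborhood interference. \citet{LW} show that the unbiased estimator of the indirect effect can be very noisy when neighborhoods are large. We know of no earlier minimax result for the composition of two decaying spillovers.

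\paragraph{Paper organization}
Section \ref{sec:model} sets out the model, and Section \ref{sec:theory} states the results. Appendix \ref{app:proofs} proves the theorems, using the lemmas in Appendix \ref{app:lemmas}.

\section{Model}\label{sec:model}

The units $N=\{1,\dots,n\}$ form a known, connected, undirected network with path distance $\ell$ and diameter $\Delta$. Let $N(i,s)=\{j:\ell(i,j)\le s\}$. The instruments $Z_i$ are i.i.d.\ Bernoulli$(p)$ for a fixed $p\in(0,1)$. A \emph{population} consists of non-random functions $D_i:\{0,1\}^n\to\{0,1\}$ and $Y_i:\{0,1\}^n\to[-1,1]$. We observe $\bm Z$, the treatments $D_i=D_i(\bm Z)$, and the outcomes $Y_i=y_i(\bm Z)$, where $y_i(\bm z)=Y_i(\bm D(\bm z))$. The exclusion restriction is built into this notation. Fix constants $C_0\ge1$ and $c_0\in(0,1/2]$.

\begin{assumption}[Network]\label{as:net}
$|N(i,s)|\le C_0v(s)$ for all $i$ and $s\ge0$, where one of the following holds.
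\begin{itemize}
\item[(P)] $v(s)=(1+s)^q$ for a fixed $q\ge1$, and $|N(i,s)|\ge v(s)/C_0$ for all $i$ and $s\le\Delta$.
\item[(E)] $v(s)=b^s$ for a fixed $b>1$, and $v(\Delta)\le n(\log n)^{C_0}$.
\end{itemize}
\end{assumption}

Rings and $q$-dimensional cubic grids satisfy (P). For an integer $b\ge2$, a uniformly random $(b+1)$-regular graph satisfies (E) with $C_0=3$ with probability tending to one. Indeed, $b^\Delta=O(n\log n)$ with such probability \citep{BF}.

Following HY, let the instrumental exposure $T_i$ be a known function of the instruments in $\mathcal E_i=\{j:1\le\ell(i,j)\le K\}$, where $K\ge1$ is fixed. It need not describe the interference correctly. We consider a value $t$ for which $\Pr[T_i=t]$ is the same for all $i$ and is at least $c_0$. A constant exposure is allowed. Let $\mathcal C_i=\bm1\{D_i(1,\bm Z_{-i})>D_i(0,\bm Z_{-i})\}$ indicate a complier.

\begin{assumption}[Identification]\label{as:id}
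(i) $D_i(1,\bm z_{-i})\ge D_i(0,\bm z_{-i})$ for all $i$ and $\bm z_{-i}$.
(ii) If changing $z_i$ leaves $D_i(\bm z)$ unchanged, it leaves $\bm D(\bm z)$ unchanged.
(iii) $n^{-1}\sum_i\E[\mathcal C_i]\ge c_0$ and $n^{-1}\sum_i\E[\mathcal C_i\mid T_i=t]\ge c_0$.
\end{assumption}

Parts (i) and (iii) are monotonicity and relevance. Part (ii) is condition (3.3) of HY, which they invoke in their application. It implies their restricted interference assumptions at every radius.

Let $\bm Z_i^{(s)}$ be obtained from $\bm Z$ by independently redrawing the coordinates outside $N(i,s)$.

\begin{assumption}[Decay]\label{as:decay}
For fixed $\alpha_D,\alpha_Y>0$, all $i$, and all $s\ge0$:
\begin{itemize}
\item[(i)] $\Pr[D_i(\bm Z)\ne D_i(\bm Z_i^{(s)})]\le C_0v(s)^{-\alpha_D}$;
\item[(ii)] $|Y_i(\bm d)-Y_i(\bm d')|\le C_0v(s)^{-\alpha_Y}$ whenever $\bm d$ and $\bm d'$ agree on $N(i,s)$.
\end{itemize}
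\end{assumption}

Part (i) is the ANI condition of HY for treatments, with a rate attached. It is stated in probability because uniform decay would force a binary variable to have finite range. Part (ii) is uniform in $\bm d$ because the law of $\bm D$ is unknown. Together they imply the ANI conditions of HY. Specifically, let $\theta_s=\max_i\E|y_i(\bm Z)-y_i(\bm Z_i^{(s)})|$. Lemma \ref{lem:ani} shows that
\begin{equation}\label{eq:ani}
\theta_s\le C\{1+\log v(s)\}\,v(s)^{-\alpha},\qquad
\alpha=\begin{cases}\min\{\alpha_Y,\alpha_D,\alpha_Y\alpha_D\}&\text{under (P)},\\ \min\{\alpha_D,\alpha_Y\beta\}&\text{under (E)}.\end{cases}
\end{equation}

Let $\mathcal P_n$ be the set of populations on the given network that satisfy Assumptions \ref{as:id} and \ref{as:decay}. Throughout, $n$ is sufficiently large. The positive constants $c$ and $C$ depend only on the fixed quantities above and may change between occurrences. We write $a_n\lessapprox a_n'$ when $a_n\le(\log n)^Ca_n'$.

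\section{Estimation and Minimax Theory}\label{sec:theory}

\subsection{Parameters and estimators}

Put $\varepsilon_i=(Z_i-p)/\{p(1-p)\}$, so that $\E[X\varepsilon_i]=\E[X\mid Z_i=1]-\E[X\mid Z_i=0]$. By Theorems 3.1 and 3.2 of HY, under Assumption \ref{as:id} their complier effects equal
\[
\LADE=\frac{\sum_i\E[Y_i\varepsilon_i\mid T_i=t]}{\sum_i\E[D_i\varepsilon_i\mid T_i=t]},\qquad
\LAIE_K=\frac{\AIEY_K}{n^{-1}\sum_i\E[D_i\varepsilon_i]},
\]
where $\AIEY_K=n^{-1}\sum_i\sum_{j\in\mathcal E_i}\E[Y_j\varepsilon_i]$. These formulas may be taken as definitions.

We use the estimators of HY. The estimator $\widehat{\LADE}$ compares the groups $Z_i=1$ and $Z_i=0$ among units with $T_i=t$, and divides the difference in means of $Y_i$ by that of $D_i$. The estimator $\widehat{\LAIE}_K$ does the same on all units, with $\sum_{j\in\mathcal E_i}Y_j$ in place of $Y_i$. An undefined estimate is set to zero.

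Since Wald ratios can take extreme values, we use a bounded loss:
\[
R_n(\hat\tau,\tau)=\sup_{\mathcal P_n}\E\min\{1,|\hat\tau-\tau|\},\qquad R_n^*(\tau)=\inf_{\hat\tau}R_n(\hat\tau,\tau).
\]
The infimum is over all functions of $(\bm Z,\bm D,\bm Y)$. These may use the network, $p$, and both exponents.

\subsection{Direct and indirect effects at a fixed radius}

In this subsection $\tau$ is either $\LADE$ or $\LAIE_K$ with $K$ fixed, $\hat\tau$ is its estimator above, and $\gamma$ is given by \eqref{eq:gamma}. Let $\sigma_n^2/n$ be the variance of the first-order expansion of $\hat\tau$, as in Theorems 4.2 and 4.4 of HY. It is written out in Appendix \ref{app:upper}.

\begin{theorem}\label{thm:upper}
Under Assumption \ref{as:net}, $R_n(\hat\tau,\tau)\le Cn^{-\min\{1/2,\gamma\}}(\log n)^2$. If $\gamma>1/2$, then $R_n(\hat\tau,\tau)\le Cn^{-1/2}$, and
\[
\sqrt n(\hat\tau-\tau)/\sigma_n\stackrel{d}{\to}\mathrm{Normal}(0,1)
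\]
along every sequence of populations in $\mathcal P_n$ with $\liminf_n\sigma_n>0$.
\end{theorem}

The next theorem shows that the exponent cannot be improved on any network of either type.

\begin{theorem}\label{thm:lower}
Under Assumption \ref{as:net}, $R_n^*(\tau)\ge cn^{-1/2}$ and $R_n^*(\tau)\gtrapprox n^{-\gamma}$. Moreover, there are $P_0,P_1\in\mathcal P_n$ with the following properties.
\begin{itemize}
\item[(i)] $P_0$ has no interference, and $\tau(P_0)=0$.
\item[(ii)] In $P_1$, $D_i(\bm z)\le z_i$, every $D_i(\cdot)$ and $Y_i(\cdot)$ is nondecreasing in all arguments, and $\tau(P_1)\gtrapprox n^{-\gamma}$.
\item[(iii)] With probability at least $1-1/\log n$, the two populations produce identical data.
\end{itemize}
\end{theorem}

The construction explains the role of geometry. Under (E), a small group in which everyone happens to be invited induces take-up in a surrounding ball of about $n^{1-\beta}$ units. This can happen anywhere, so a given unit lies in such a ball with probability only about $n^{-\beta}$. Yet a further distance $u$ with $v(u)$ of about $n^\beta$ covers the whole network, because volumes multiply when radii add. Effects throughout the population can therefore shift together by about $n^{-\alpha_Y\beta}$. Under (P), adding two radii gives a volume comparable to the larger of the two volumes, so this amplification does not occur.

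\begin{remark}[The root-$n$ region]
The condition $\gamma>1/2$ reads
\[
\text{(P):}\quad\alpha_D>1,\ \ \alpha_Y>\tfrac12;\qquad\qquad
\text{(E):}\quad\alpha_D>1,\ \ \alpha_Y>\tfrac12(1+1/\alpha_D).
\]
If one spillover is absent, its exponent can be taken arbitrarily large. Then $\alpha_D>1$ or $\alpha_Y>1/2$, for the remaining spillover, suffices in both geometries.

For comparison, the root-$n$ condition of HY (Remark 4.2) requires $n^{-1}\sum_{i\ne j}\theta_{\lfloor\ell(i,j)/2\rfloor}=O(1)$. The bound \eqref{eq:ani} verifies this for $\alpha_D,\alpha_Y>1$ under (P), and for $\alpha_D>2$ and $\alpha_Y>2(1+1/\alpha_D)$ under (E). Their condition can indeed fail in our larger region. Take full compliance and $Y_j(\bm d)=v(\lfloor\Delta/2\rfloor)^{-\alpha_Y}d_i$ for one pair at distance $\lfloor\Delta/2\rfloor+1$. Their sum then diverges if $\alpha_Y<1$ under (P), or if $\alpha_Y<2$ under (E).
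\end{remark}

\begin{remark}[Confidence intervals]
Let $\gamma<1/2$. Suppose that under $P_0$ an interval has length $O_P(n^{-1/2})$ and asymptotic coverage at least $95\%$. By Theorem \ref{thm:lower}, its asymptotic coverage under $P_1$ is at most $5\%$. This conclusion concerns the parameters of HY, which average over assignments. We make no claim about effects defined at the realized assignment.
\end{remark}

\subsection{Indirect effects at all distances}

We now take the exposure to be constant and let $K$ grow. Define $\AIEY_\infty$ and $\LAIE_\infty$ by setting $\mathcal E_i=N\setminus\{i\}$. The sum of $\AIEY_\infty$ and the direct effect $n^{-1}\sum_i\E[Y_i\varepsilon_i]$ is the derivative of the mean outcome with respect to $p$ \citep{HLW}. It is thus the untruncated effect that matters for a marginal expansion of the program.

\begin{theorem}\label{thm:total}
Suppose that Assumption \ref{as:net}(P) holds. Let $\alpha=\min\{\alpha_Y,\alpha_D,\alpha_Y\alpha_D\}$ and $\kappa=(2\alpha-1)/(4\alpha+2)$.
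\begin{itemize}
\item[(i)] If $\alpha>1/2$ and $K=\lceil n^{1/\{q(2\alpha+1)\}}\rceil$, then $R_n(\widehat{\LAIE}_K,\LAIE_\infty)\lessapprox n^{-\kappa}$.
\item[(ii)] For all $\alpha_D,\alpha_Y>0$, $R_n^*(\LAIE_\infty)\ge c\min\{1,n^{-\kappa}\}$.
\end{itemize}
\end{theorem}

Since $\kappa<1/2$, the root-$n$ rate does not extend to $K=\infty$ for any finite pair of exponents.

\begin{example}
Let $\alpha_D=\alpha_Y=2/3$ on a ring. With either spillover absent, $\LAIE_\infty$ can be estimated at the rate $n^{-1/14}$ up to logarithms. With both present, $\alpha=4/9$ and no estimator is uniformly consistent, although every $\LAIE_K$ with fixed $K$ remains consistently estimable.
\end{example}

\begin{remark}[Scope]
The radius in Theorem \ref{thm:total}(i) requires knowledge of $\alpha$. We do not determine the exact logarithmic factors, whether the root-$n$ rate is attainable at $\gamma=1/2$, or the rate for $\LAIE_\infty$ under (E). We also do not study estimation of $\sigma_n$.
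\end{remark}

\begin{thebibliography}{}\small
\bibitem[Baldi and Rinott(1989)]{BR} Baldi, P. and Y. Rinott (1989). On normal approximations of distributions in terms of dependency graphs. {\em Annals of Probability} 17, 1646--1650.
\bibitem[Bollob\'as and Fernandez de la Vega(1982)]{BF} Bollob\'as, B. and W. Fernandez de la Vega (1982). The diameter of random regular graphs. {\em Combinatorica} 2, 125--134.
\bibitem[Faridani and Niehaus(2026)]{FN} Faridani, S. and P. Niehaus (2026). Linear estimation of global average treatment effects. arXiv:2209.14181, version of January 2026.
\bibitem[Hoshino and Yanagi(2024)]{HY} Hoshino, T. and T. Yanagi (2024). Causal inference with noncompliance and unknown interference. {\em Journal of the American Statistical Association} 119. arXiv:2108.07455.
\bibitem[Hu et~al.(2022)]{HLW} Hu, Y., S. Li, and S. Wager (2022). Average direct and indirect causal effects under interference. {\em Biometrika} 109, 1165--1172.
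\bibitem[Imai et~al.(2021)]{IJM} Imai, K., Z. Jiang, and A. Malani (2021). Causal inference with interference and noncompliance in two-stage randomized experiments. {\em Journal of the American Statistical Association} 116, 632--644.
\bibitem[Jenish and Prucha(2012)]{JP} Jenish, N. and I. R. Prucha (2012). On spatial processes and asymptotic inference under near-epoch dependence. {\em Journal of Econometrics} 170, 178--190.
\bibitem[Kandiros et~al.(2026)]{KHS} Kandiros, V., C. Harshaw, and F. S\"avje (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.
\bibitem[Karwa and Airoldi(2026)]{KA} Karwa, V. and E. M. Airoldi (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.
\bibitem[Kojevnikov et~al.(2021)]{KMS} Kojevnikov, D., V. Marmer, and K. Song (2021). Limit theorems for network dependent random variables. {\em Journal of Econometrics} 222, 882--908.
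\bibitem[Leung(2022a)]{La} Leung, M. P. (2022a). Causal inference under approximate neighborhood interference. {\em Econometrica} 90, 267--293.
\bibitem[Leung(2022b)]{Lb} Leung, M. P. (2022b). Rate-optimal cluster-randomized designs for spatial interference. {\em Annals of Statistics} 50, 3064--3087.
\bibitem[Li and Wager(2022)]{LW} Li, S. and S. Wager (2022). Random graph asymptotics for treatment effect estimation under network interference. {\em Annals of Statistics} 50, 2334--2358.
\bibitem[Madiman and Barron(2007)]{MB} Madiman, M. and A. Barron (2007). Generalized entropy power inequalities and monotonicity properties of information. {\em IEEE Transactions on Information Theory} 53, 2317--2329.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Each estimator has the form
\[
\hat\tau=\phi(\bm A)=\frac{A_1^Y/A_1^1-A_0^Y/A_0^1}{A_1^D/A_1^1-A_0^D/A_0^1}.
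\]
Here $A_z^Y$, $A_z^D$, and $A_z^1$ are averages over $j$ of $\psi_jY_j$, $\psi_jD_j$, and $\psi_j$. For the LADE, $\psi_j=\bm1\{Z_j=z,T_j=t\}$. For the LAIE, $\psi_j=\sum_{i\in\mathcal E_j}\bm1\{Z_i=z\}$ in $A_z^Y$, and $\psi_j=\bm1\{Z_j=z\}$ otherwise. The functions $\bm d\mapsto d_j$ and $\bm d\mapsto1$ satisfy Assumption \ref{as:decay}(ii), so Lemma \ref{lem:avg} applies to all six averages.

Because the assignment and exposure probabilities are common to all units, $\phi(\E\bm A)=\tau$. At $\E\bm A$, all entries are bounded and all denominators are at least $c$. Hence $\phi$ has bounded first and second derivatives on a ball of fixed radius around $\E\bm A$. It follows that $\min\{1,|\hat\tau-\tau|\}\le C\|\bm A-\E\bm A\|$, and Lemma \ref{lem:avg} gives both risk bounds.

Let $\gamma>1/2$. Put $X_n=\sqrt n\,\nabla\phi(\E\bm A)^\top(\bm A-\E\bm A)$, whose variance is $\sigma_n^2$. Taylor's theorem gives $\sqrt n(\hat\tau-\tau)=X_n+O_P(n^{-1/2})$. Let $X_{n,M}$ retain the terms with $l,m\le M$ in the expansion of Lemma \ref{lem:avg}. By \eqref{eq:summable}, $\sup_n\|X_n-X_{n,M}\|_2\to0$ as $M\to\infty$.

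For a large fixed $M$, $\Var(X_{n,M})$ is therefore bounded away from zero. Also, $\sqrt nX_{n,M}$ is a sum of $n$ bounded centered variables with a dependency graph of bounded degree. Such a sum is asymptotically normal after standardization when its variance is of order $n$ \citep{BR}. Letting $n\to\infty$ and then $M\to\infty$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Take the partition $N=F\cup G$ of Lemma \ref{lem:geom}. Put $\pi(j)=j$ for $j\in F$, and let $\pi(j)$ be a neighbor of $j$ in $F$ for $j\in G$. In $P_0$, set $D_i(\bm z)=z_i$ on $F$, $D_i\equiv0$ on $G$, and $Y_i\equiv0$ everywhere.

\paragraph{The bound $n^{-1/2}$.}
Keep the treatments of $P_0$. Set $Y_j(\bm d)=\xi_{\pi(j)}d_{\pi(j)}$, where the $\xi_i$, $i\in F$, are independent uniform signs. Every such population lies in $\mathcal P_n$, and $\tau=|F|^{-1}\sum_{i\in F}n_i\xi_i$. Here $n_i=1$ for the LADE, and $n_i=|\{j\in G:\pi(j)=i\}|$ for the LAIE.

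The integers $n_i$ are bounded and sum to at least $cn$. With probability tending to one, at least $cn$ indices have $n_i\ge1$ and $Z_i=0$. Given the data, the signs with $Z_i=0$ remain independent and uniform. By the Berry--Esseen theorem, their contribution to $\tau$ exceeds $cn^{-1/2}$ with probability at least $c$, and falls below $-cn^{-1/2}$ with the same probability. The Bayes risk is thus at least $cn^{-1/2}$.

\medskip
It remains to construct $P_1$. Properties (i)--(iii) imply $R_n^*(\tau)\gtrapprox n^{-\gamma}$, because on identical data the two losses sum to at least $\min\{1,\tau(P_1)\}$.

\paragraph{A general cascade.}
For $1\le J\le n$, let $L$ be the least integer with $Jp^L\le1/\log n$, and put $\eta=p^L$. Then $J\eta\ge p/\log n$, and $1\le L\le C_1\log n$ for a constant $C_1$. Choose disjoint sets $B_1,\dots,B_J\subset F$ of size $L$, sets $Q_1,\dots,Q_J\subset G$, and an integer $u\ge1$. Let $a=v(u)^{-\alpha_Y}$. Keep $D_i(\bm z)=z_i$ on $F$, and define
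\[
D_i(\bm z)=z_i\max_{k:\,i\in Q_k}\ \prod_{h\in B_k}z_h\quad(i\in G),\qquad
Y_j(\bm d)=a\,d_{\pi(j)}\max_{i\in G\cap N(j,u)}d_i\quad(j\in N),
\]
where an empty maximum is zero. Say that $k$ \emph{fires} if all of $B_k$ is invited. If no $k$ fires, the data equal those of $P_0$. This gives (iii), and the shape restrictions in (ii) are immediate.

Units of $F$ always comply, and the instrument of a unit of $G$ enters only its own treatment. Hence Assumption \ref{as:id} holds. Assumption \ref{as:decay}(ii) holds because $Y_j$ lies in $[0,a]$ and depends only on $N(j,u)$.

Suppose that each unit lies in at most $\mu$ of the sets $Q_k$, and that $B_k\subset N(i,r)$ whenever $i\in Q_k$. For $i\in G$, the treatment $D_i$ then depends only on $N(i,r)$, and $\Pr[D_i=1]\le\mu\eta$. Assumption \ref{as:decay}(i) therefore follows from
\begin{equation}\label{eq:admissible}
2\mu\eta\le v(r)^{-\alpha_D}.
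\end{equation}

Say that $k$ \emph{reaches} $j$ if $B_k\cap N(j,K)=\varnothing$ and some $i(k,j)\in Q_k$ satisfies $K<\ell(i(k,j),j)\le u$. Let $J_j$ count the $k$ that reach $j$. Let $\mathcal H_j$ be the event that one of them fires and has $Z_{i(k,j)}=1$. Conditioning on $\bm Z_F$ gives
\[
\Pr[\mathcal H_j]\ge p\{1-(1-\eta)^{J_j}\}\ge pJ_j\eta/2.
\]
The event $\mathcal H_j$ does not involve $\bm Z_{N(j,K)}$, and on it $Y_j=aZ_{\pi(j)}$.

Every $y_j$ is nondecreasing, so all terms in the numerators of both parameters are nonnegative. In addition, $\E[Y_j\varepsilon_j\mid T_j=t]\ge a\Pr[\mathcal H_j]$ for $j\in F$, and $\E[Y_j\varepsilon_{\pi(j)}]\ge a\Pr[\mathcal H_j]$ for $j\in G$. Since complier shares are at most one,
\begin{equation}\label{eq:signal}
\tau\ge\frac{p^2aM}{2n\log n},\qquad\text{where }M=\frac1J\min\Big\{\sum_{j\in F}J_j,\ \sum_{j\in G}J_j\Big\}.
\end{equation}
We now obtain each exponent in \eqref{eq:gamma}. The population $P_1$ is the one for the smallest exponent.

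\paragraph{The exponent $\beta$, and $\alpha_Y\beta$ under (E).}
By Lemma \ref{lem:geom}, there is an integer $\rho$ with $v(\rho)\lessapprox1$ such that every $\rho$-ball contains at least $C_1\log n$ units of $F$. Let $x_1,\dots,x_J$ be a maximal set with pairwise distances above $2\rho$. The $2\rho$-balls around these points cover $N$, so $\eta\le1/J\le C_0v(2\rho)/n$.

Choose $B_k\subset F\cap N(x_k,\rho)$ and $Q_k=G\cap N(x_k,w)$, with $w$ specified next. We may take $r=w+\rho$ and $\mu=C_0v(w)$. In both geometries $v(s+s')\le v(s)v(s')$, so \eqref{eq:admissible} holds if
\[
2C_0^2\,v(\rho)^{2+\alpha_D}\,v(w)^{1+\alpha_D}\le n.
\]
Let $w$ be the largest such integer. Then $n^{1-\beta}\lessapprox v(w)\le n^{1-\beta}$ and $1\le w\le\Delta$.

For $u\ge K+3$, we claim that $k$ reaches every $j$ with
\[
\rho+K+1<\ell(j,x_k)\le w+u-2.
\]
Clearly $B_k$ misses $N(j,K)$. Walk $\min\{u-1,\ell(j,x_k)\}\ge K+2$ steps along a shortest path from $j$ to $x_k$. The endpoint is within $w-1$ of $x_k$. It or one of its neighbors lies in $G$, and that unit serves as $i(k,j)$. Lemma \ref{lem:geom} now gives
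\[
M\ge c\min_k|N(x_k,w+u-3)|-C_0v(\rho+K+1).
\]
With $u=K+3$, we have $a\ge c$ and $M\gtrapprox n^{1-\beta}$. Thus \eqref{eq:signal} gives $\tau\gtrapprox n^{-\beta}$ in both geometries.

Under (E), take instead $u=\Delta-w+K+3$. Then $M\ge cn$ and $a\ge c\{v(w)/v(\Delta)\}^{\alpha_Y}\gtrapprox n^{-\alpha_Y\beta}$. Hence $\tau\gtrapprox n^{-\alpha_Y\beta}$.

\paragraph{The exponent $\alpha_Y\alpha_D$ under (P).}
This exponent is needed only when $\alpha_D<1$. Let $J=\lceil v(\Delta)^{\alpha_D}\rceil\le Cn^{\alpha_D}$. Take $Q_1,\dots,Q_J$ and $u$ from Lemma \ref{lem:geom}(iii). As $JL=o(n)$, disjoint sets $B_k\subset F$ of size $L$ exist. Condition \eqref{eq:admissible} holds with $\mu=1$ and $r=\Delta$.

An index $k$ reaches $j$ whenever $B_k\cup Q_k$ misses $N(j,K)$. These sets are disjoint, so $J_j\ge J-C_0v(K)\ge J/2$ and $M\ge cn$. Finally, $a\ge cJ^{-\alpha_Y}$, and \eqref{eq:signal} gives $\tau\gtrapprox n^{-\alpha_Y\alpha_D}$.

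\paragraph{The exponent $\alpha_Y$ under (P).}
Keep the treatments of $P_0$, take $J=1$, and choose $B_1\subset F$ of size $L$. Set
\[
Y_j(\bm d)=v(\Delta)^{-\alpha_Y}d_{\pi(j)}\prod_{h\in B_1}d_h.
\]
This population lies in $\mathcal P_n$ and satisfies (iii) and the shape restrictions. All but $O(\log n)$ units $j$ have $N(j,K)\cap B_1=\varnothing$. For these units, the argument for \eqref{eq:signal} applies with $\mathcal H_j$ the event that all of $B_1$ is invited. Thus $\tau\ge c\eta\,v(\Delta)^{-\alpha_Y}\gtrapprox n^{-\alpha_Y}$. \qed

\subsection{Proof of Theorem \ref{thm:total}}

For $B\subset N$, write $S(B)=\sum_{i\in B}\varepsilon_i$.

\paragraph{Proof of result (i).}
Hoeffding's inequality gives $\Pr[|S(B)|>C\sqrt{|B|\log n}]\le n^{-3}$. Hence, for any random variable $X$ with $|X|\le2$,
\begin{equation}\label{eq:tail}
\E|XS(B)|\le C\sqrt{|B|\log n}\ \E|X|+Cn^{-2}.
\end{equation}
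Let $\bar Y_j^s=\E[Y_j\mid\bm Z_{N(j,s)}]$. By Jensen's inequality and \eqref{eq:ani}, $\E|Y_j-\bar Y_j^s|\le\theta_s\lessapprox v(s)^{-\alpha}$ for $s\le\Delta$.

For $B=N(j,2s)\setminus N(j,s)$ we have $\E[\bar Y_j^sS(B)]=0$. So \eqref{eq:tail} gives $|\E[Y_jS(B)]|\lessapprox v(s)^{1/2-\alpha}+n^{-2}$. Sum over $s=K,2K,4K,\dots$ below $\Delta$. With $V=v(K)\asymp n^{1/(2\alpha+1)}$, we obtain
\[
|\AIEY_\infty-\AIEY_K|\lessapprox V^{1/2-\alpha}\asymp n^{-\kappa}.
\]
Starting the sum at $s=1$ shows also that $|\AIEY_\infty|\lessapprox1$.

The average $X=n^{-1}\sum_jY_jS(\mathcal E_j)$ has mean $\AIEY_K$. By \eqref{eq:tail}, replacing $Y_j$ with $\bar Y_j^K$ changes it by $\lessapprox n^{-\kappa}$ in $L^1$. By Lemma \ref{lem:var}, the resulting average has variance at most $CV^2/n\asymp n^{-2\kappa}$. Thus $\E|X-\AIEY_\infty|\lessapprox n^{-\kappa}$.

The numerator of $\widehat{\LAIE}_K$ is $X$ with $p$ replaced by $\hat p=n^{-1}\sum_iZ_i$. This changes $X$ by at most $CV|\hat p-p|$ when $|\hat p-p|\le\min\{p,1-p\}/2$. That event fails with exponentially small probability, and $V\E|\hat p-p|\le Cn^{-\kappa}$.

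For the denominator, apply Lemma \ref{lem:avg} to the functions $d_j$ and $1$, for which we may take $\alpha_Y=1$. Its mean absolute error is $\lessapprox n^{-\min\{1/2,\beta\}}\le n^{-\kappa}$, since $\beta\ge\alpha/(1+\alpha)>\kappa$. In particular, it exceeds $c_0/2$ outside an event of probability $\lessapprox n^{-\kappa}$. Taking the ratio and using $|\AIEY_\infty|\lessapprox1$ proves (i).

\paragraph{Proof of result (ii).}
Let $r$ be the least integer with $V=v(r)\ge\Lambda n^{1/(2\alpha+1)}$, where the constant $\Lambda\ge1$ is chosen at the end. Until then, $c$ and $C$ do not depend on $\Lambda$. Note that $r\to\infty$ and $r=o(\Delta)$.

Let $x_1,\dots,x_J$ be a maximal set with pairwise distances above $4r$, so that $J\asymp n/V$. With $F$ and $G$ from Lemma \ref{lem:geom}, the sets $F_k=F\cap N(x_k,r)$ and $G_k=G\cap N(x_k,r)$ have size of order $V$. Put
\[
h_k=h_k(\bm Z_{F_k})=\bm1\{S(F_k)\ge|F_k|^{1/2}\},\qquad W=\lceil4v(3r)^{\alpha_D}\rceil.
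\]
The central limit theorem gives $\Pr[h_k=1]\ge c$. Each value of $\bm Z_{F_k}$ has probability at most $e^{-cV}=o(1/W)$. We can therefore split $\{h_k=1\}$ into events $\Omega_{k1},\dots,\Omega_{kW}$, determined by $\bm Z_{F_k}$, each with probability in $[c/W,2/W]$.

We define two priors on populations, indexed by $\zeta\in\{0,1\}$. Draw $U_1,\dots,U_J$ independently from the density $f(x)=4\sin^2(2\pi x)$ on $[0,1/2]$. Set $D_i(\bm z)=z_i$ on $F$. Any treatment or outcome function not specified below is zero. Use the first of the following cases that applies.

\emph{Case 1: $\alpha=\alpha_Y$.} Let $a=v(2r)^{-\alpha_Y}/2$. For $j\in G_k$, set $Y_j(\bm d)=U_k+\zeta ah_k(\bm d_{F_k})$. This function depends only on $N(j,2r)$.

\emph{Case 2: $\alpha=\alpha_Y\alpha_D<\alpha_Y$.} Here $\alpha_D<1$, so $W=o(V)$. Take $Q_1,\dots,Q_W$ and $u$ from Lemma \ref{lem:geom}(iii). Then $u\le r$. Choose $a=cV^{-\alpha}$ with $c$ so small that $a\le v(u)^{-\alpha_Y}/2$. Set
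\[
D_i=\bm1\{\Omega_{k\nu}\}\quad(i\in Q_\nu\cap N(x_k,2r)),\qquad
Y_j(\bm d)=U_k+\zeta a\max_{i\in G\cap N(j,u)}d_i\quad(j\in G_k).
\]
The balls $N(x_k,2r)$ are disjoint. For $j\in G_k$, the ball $N(j,u)$ lies in $N(x_k,2r)$ and meets every $Q_\nu$. The observed outcome is therefore $U_k+\zeta ah_k$, as in Case 1.

\emph{Case 3: $\alpha=\alpha_D$.} Given the $U_k$, draw independently for each $j\in G_k$ a binary $\xi_j$ with $\Pr[\xi_j=0]=e^{-U_k}$, and an independent uniform label $\nu_j\in\{1,\dots,W\}$. Set
\[
D_j=\max\{\xi_j,\ \zeta\bm1\{\Omega_{k\nu_j}\}\},\qquad Y_j(\bm d)=d_j,\qquad a=-\log(1-1/W).
\]
Given $\bm Z$ and the $U_k$, these treatments are independent, with $\Pr[D_j=0]=e^{-(U_k+\zeta ah_k)}$.

\medskip
Every population drawn lies in $\mathcal P_n$. Assumption \ref{as:id} holds because units of $F$ always comply and instruments in $G$ affect nothing. Each nonconstant $D_i$ with $i\in G$ depends only on $N(i,3r)$ and equals one with probability at most $2/W\le v(3r)^{-\alpha_D}/2$. This gives Assumption \ref{as:decay}(i). Assumption \ref{as:decay}(ii) follows from the choice of $a$ in Cases 1 and 2, and is trivial in Case 3.

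In all cases $a\asymp V^{-\alpha}$. For a fixed population,
\[
\LAIE_\infty=\frac1{|F|}\sum_k\sum_{j\in G_k}\E[Y_jS(F_k)].
\]
This is zero when $\zeta=0$. When $\zeta=1$, every summand is at least $ca\sqrt V$ in Cases 1 and 2. In Case 3 the same holds for the summands with $\xi_j=0$, and the others vanish. Since $e^{-U_k}>0.6$, at least half of the $\xi_j$ are zero with prior probability tending to one. As $\sum_k|G_k|\ge cn$, we conclude that $\LAIE_\infty\ge\delta:=cV^{1/2-\alpha}$ with prior probability tending to one when $\zeta=1$.

Given $\bm Z$, the data are generated from $(U_k+\zeta ah_k)_{k\le J}$ by a mechanism that does not depend on $\zeta$. The function $\sqrt f$ is Lipschitz on $\mathbb R$ with compact support, so $\int\{\sqrt{f(x)}-\sqrt{f(x-a)}\}^2dx\le Ca^2$. The squared Hellinger distance between the two laws of the data is therefore at most
\[
CJa^2\le CnV^{-1-2\alpha}\le C\Lambda^{-1-2\alpha}.
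\]
Choose $\Lambda$ so that their total variation distance is at most $1/2$. Every estimator then satisfies $\Pr_{\zeta=0}[\hat\tau\ge\delta/2]+\Pr_{\zeta=1}[\hat\tau<\delta/2]\ge1/2$. Its maximal risk is at least $(1/4-o(1))\min\{1,\delta/2\}$, and $\delta\asymp n^{-\kappa}$. \qed

\section{Lemmas}\label{app:lemmas}

Assumption \ref{as:net} is in force throughout, and populations belong to $\mathcal P_n$.

\subsection{Lemmas for the upper bounds}

The first lemma is a case of the variance drop inequality \citep{MB}. We include its short proof.

\begin{lemma}\label{lem:var}
If each $g_j$ is a function of $\bm Z_{N(j,s)}$, then $\Var(\sum_jg_j)\le C_0v(s)\sum_j\Var(g_j)$.
\end{lemma}

\begin{proof}
Expand $g_j$ in the orthonormal basis obtained by normalizing the products $\prod_{i\in B}\varepsilon_i$, $B\subset N$. Its coefficient $\hat g_j(B)$ vanishes unless $B\subset N(j,s)$. A nonempty $B$ satisfies this for at most $C_0v(s)$ units $j$. By Cauchy--Schwarz, $\{\sum_j\hat g_j(B)\}^2\le C_0v(s)\sum_j\hat g_j(B)^2$. Sum over nonempty $B$.
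\end{proof}

We next expand outcomes in two radii. Let $s_l=2^l-1$ under (P) and $s_l=l$ under (E). Then $v_l=v(s_l)$ is a geometric sequence with $v_0=1$. The indices $l$ and $m$ run from $0$ to the first $\bar l$ with $s_{\bar l}\ge\Delta$, and $\bar l\le C\log n$.

Let $Y_j^l(\bm d)$ be $Y_j(\bm d)$ with the coordinates outside $N(j,s_l)$ set to zero. Put $f_j^0=Y_j^0$ and $f_j^l=Y_j^l-Y_j^{l-1}$. Then $Y_j(\cdot)=\sum_lf_j^l$, each $f_j^l$ depends only on $N(j,s_l)$, and $|f_j^l|\le Cv_l^{-\alpha_Y}$.

In Assumption \ref{as:decay}(i), fix the value of the redrawn coordinates that minimizes the probability. This gives a binary function $D_i^{[s]}$ of $\bm Z_{N(i,s)}$ with
\begin{equation}\label{eq:local}
\Pr[D_i\ne D_i^{[s]}]\le C_0v(s)^{-\alpha_D},\qquad D_i^{[s]}=D_i\ \text{ for }s\ge\Delta.
\end{equation}
Put $g_j^{l0}=f_j^l(\bm D^{[0]})$ and $g_j^{lm}=f_j^l(\bm D^{[s_m]})-f_j^l(\bm D^{[s_{m-1}]})$ for $m\ge1$. The observed outcome is $Y_j=\sum_{l,m}g_j^{lm}$.

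\begin{lemma}\label{lem:avg}
Let $\psi_j$ be a function of $\bm Z_{N(j,K)}$ with $|\psi_j|\le C$, where $K$ is fixed. Put $X^{lm}=n^{-1}\sum_j(\psi_jg_j^{lm}-\E[\psi_jg_j^{lm}])$. Then $\sum_{l,m}\E|X^{lm}|\le Cn^{-\min\{1/2,\gamma\}}(\log n)^2$. If $\gamma>1/2$, then
\begin{equation}\label{eq:summable}
\sqrt n\,\|X^{lm}\|_2\le C\max\{v_l,v_m\}^{1/2-\gamma},
\end{equation}
and the right-hand side is summable over all $l,m\ge0$.
\end{lemma}

\begin{proof}
Let $\lambda=\min\{1,v_lv_m^{-\alpha_D}\}$. Let $V=\max\{v_l,v_m\}$ under (P) and $V=v_lv_m$ under (E).

By \eqref{eq:local} and a union bound over $N(j,s_l)$, $\Pr[g_j^{lm}\ne0]\le C\lambda$. For $m=0$ this is trivial, since $\lambda=1$. Also, $\psi_jg_j^{lm}$ depends only on instruments within $s_l+s_m+K$ of $j$, and $v(s_l+s_m+K)\le CV$. The triangle inequality and Lemma \ref{lem:var} give, respectively,
\begin{equation}\label{eq:two}
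\E|X^{lm}|\le Cv_l^{-\alpha_Y}\lambda,\qquad\|X^{lm}\|_2\le Cv_l^{-\alpha_Y}(\lambda V/n)^{1/2}.
\end{equation}

We claim that
\begin{equation}\label{eq:key}
v_l^{-\alpha_Y}\lambda^{1-x}V^x\le1\qquad\text{for }0<x\le\gamma.
\end{equation}
Since $x\le\beta$, we have $1-x\ge x/\alpha_D$, and so $\lambda^{1-x}\le v_l^{x/\alpha_D}v_m^{-x}$. Under (E), the left-hand side of \eqref{eq:key} is then at most $v_l^{x/\beta-\alpha_Y}$. Under (P), it is at most $v_l^{x/\alpha_D-\alpha_Y}$ if $v_m\ge v_l$. If $v_m<v_l$, it is at most $v_l^{x-\alpha_Y}$ because $\lambda\le1$. Each exponent is nonpositive by \eqref{eq:gamma}, which proves the claim.

Take $x=\min\{1/2,\gamma\}$. Both bounds in \eqref{eq:two} apply to $\E|X^{lm}|$. Their geometric mean with weights $1-2x$ and $2x$ is at most $Cn^{-x}$ by \eqref{eq:key}. There are $O((\log n)^2)$ terms, which gives the first assertion.

If $\gamma>1/2$, use $\lambda^{1/2}\le\lambda^{1-\gamma}$ in the second bound of \eqref{eq:two}, and apply \eqref{eq:key} with $x=\gamma$. This gives \eqref{eq:summable}. Summability holds because $v_l$ grows geometrically.
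\end{proof}

\begin{lemma}\label{lem:ani}
The bound \eqref{eq:ani} holds.
\end{lemma}

\begin{proof}
Let $s_l\le s$ and $i\in N(j,s_l)$. The function $D_i^{[s-s_l]}$ takes the same value at $\bm Z$ and $\bm Z_j^{(s)}$. By \eqref{eq:local}, $D_i$ differs at these two vectors with probability at most $2C_0v(s-s_l)^{-\alpha_D}$. Hence
\[
\theta_s\le C\sum_{l:\,s_l\le s}v_l^{-\alpha_Y}\min\{1,v_l\,v(s-s_l)^{-\alpha_D}\}+Cv(s)^{-\alpha_Y}.
\]
As $\alpha\le\alpha_D$, each summand is at most $v_l^{\alpha/\alpha_D-\alpha_Y}v(s-s_l)^{-\alpha}$. Under (E), this equals $v_l^{\alpha/\beta-\alpha_Y}v(s)^{-\alpha}\le v(s)^{-\alpha}$. Under (P), it is at most $Cv(s)^{-\alpha}$ when $s_l\le s/2$. When $s_l>s/2$, the summand is at most $v_l^{-\alpha_Y}\le Cv(s)^{-\alpha}$. There are at most $C\{1+\log v(s)\}$ summands, and $\alpha\le\alpha_Y$.
\end{proof}

\subsection{Lemma for the lower bounds}

\begin{lemma}\label{lem:geom}
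(i) $v(\Delta)\ge n/C_0$, and $|N(i,s)|\gtrapprox v(s)$ for $s\le\Delta$. Under (P), $v(\Delta)\le C_0n$.

(ii) There is a partition $N=F\cup G$ with $|F|\ge n/2$ in which every unit has a neighbor in the other class. For $s\ge1$, each class contains at least $c|N(i,s-1)|$ units of $N(i,s)$. In particular, $|G|\ge cn$.

(iii) Under (P), for every integer $1\le W\le cn$ there are disjoint sets $Q_1,\dots,Q_W\subset G$ and an integer $u\ge1$ with $v(u)\le CW$, such that every $u$-ball meets every $Q_\nu$.
\end{lemma}

\begin{proof}
(i) The bounds on $v(\Delta)$ follow from $N(i,\Delta)=N$. The lower bound on balls is assumed under (P). Under (E), every unit is within $\Delta-s$ of $N(i,s)$, so $n\le|N(i,s)|\,C_0b^{\Delta-s}$.

(ii) Two-color a spanning tree, and let $F$ be the larger class. Map each unit of $N(i,s-1)$ to itself or to a neighbor in the desired class. The image lies in $N(i,s)$, and each unit has at most $C_0v(1)$ preimages.

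(iii) By (ii) and (P), there is an integer $w\ge1$ with $v(w)\le CW$ such that every $w$-ball contains at least $W$ units of $G$. Take a maximal set of centers with pairwise distances above $2w$. Their $w$-balls are disjoint. In each ball, give $W$ units of $G$ the labels $1,\dots,W$, and let $Q_\nu$ collect the units labeled $\nu$. Every unit is within $2w$ of a center, so $u=3w$ suffices.
\end{proof}

\end{document}
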